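\documentclass{article}
\usepackage{times,fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tad}{T_{\mathrm{ad}}}
\newcommand{\Tfix}{T_{\mathrm{fix}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sat}{sat}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A Worst-Case Separation Between Adaptive and Fixed Probabilities\\ in Constant-Step Dual Free SDCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask how much dual free SDCA can gain from the adaptive probabilities of He and Tak\'a\v{c} [arXiv:1510.06684], whose known worst-case bound is no better than that of fixed importance sampling. We consider $n$ smooth convex losses and constant step sizes, and we count the iterations needed to reach relative accuracy $\eps$ with probability $1-\eps$. Let $K\ge 1$ bound the Laplacian of the average loss divided by the regularization parameter. We show that adaptive probabilities need $O((n+K)\log(1/\eps))$ iterations, where $K$ can be $n$ times smaller than the usual condition number. We then construct problems on which \emph{every} fixed distribution with \emph{every} constant step size is slower, even if both are tuned to the problem and the starting point. For $K=n$ and polynomially small $\eps$, the loss is a factor $\Omega(\log(1/\eps)/\log\log(1/\eps))$. For $K\ge n\ge 24$ and sufficiently small $\eps$, it is a factor $\Omega(n)$. An upper bound for tuned fixed probabilities shows that the first factor is tight up to the $\log\log$ term and the second up to a constant.
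\end{abstract}

\section{Introduction}
Our subject is regularized empirical risk minimization,
\begin{equation}\label{P}\tag{P}
\min_{w\in\R^d} P(w):=\tfrac1n\textstyle\sum_{i=1}^n\phi_i(x_i^Tw)+\tfrac\lambda2\norm{w}^2,
\end{equation}
with nonzero examples $x_i\in\R^d$, losses $\phi_i:\R\to\R$ and $\lambda>0$.

Variance reduced methods such as SVRG and SAGA \cite{svrg,saga} work on \eqref{P} itself, while Stochastic Dual Coordinate Ascent (SDCA) \cite{sdca} maximizes its dual one random coordinate at a time. The dual free SDCA of Shalev-Shwartz \cite{ss} keeps the dual variables but moves them by an explicit step. Both forms of SDCA benefit from \emph{importance sampling}, in which coordinates are drawn from a fixed non-uniform distribution \cite{zz,cr}.

Following Csiba, Qu and Richt\'arik \cite{cqr}, He and Tak\'a\v{c} \cite{ht} let the distribution depend on the current dual residuals. This improves their bound for each single iteration. However, the resulting complexity bound \cite[Theorem 1]{htt} is already achieved by a fixed distribution \cite[Theorem 2]{cr}. Two questions therefore remain. Can the worst-case bound for these probabilities be improved? And can they do something that no fixed distribution can, even one chosen in hindsight?

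\paragraph{Assumptions.}
Each $\phi_i$ is convex and $\phi_i'$ is $\tilde L_i$-Lipschitz. With $v_i=\norm{x_i}^2$, the importance sampling bound of \cite{cr} is $O((n+\bar K)\log(1/\eps))$, where $\bar K=\frac1{\lambda n}\sum_i v_i\tilde L_i$. We work instead with a number $K\ge1$ such that
\begin{equation}\label{K}
\frac1{\lambda n}\sum_{i=1}^n v_i\,\phi_i''(x_i^Tw)\le K\qquad\text{for almost every }w\in\R^d .
\end{equation}
Thus $\lambda K$ bounds the Laplacian of the average loss. Condition \eqref{K} always holds with $\bar K$ on the right. It can hold with $\bar K/n$, because different losses may be curved in different places. One-dimensional Huber regression with $x_i=1$ and disjoint quadratic zones is an example.

\subsection{Contributions}
All results concern constant step sizes. Accuracy $\eps$ is relative and is required with probability $1-\eps$ (Definition \ref{def}). Write $\ell=\ln(1/\eps)$.

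We first show that probabilities of the form proposed in \cite{ht} allow a step size of order $1/(n+K)$, so that $\bar K$ can be replaced by $K$ (Theorem \ref{thm:ad}).

Our main result is a lower bound on the actual iterates of the method with fixed probabilities (Theorem \ref{thm:low}). It covers every positive distribution and every constant step size, including those far outside the range of existing convergence proofs. We complement it with an upper bound for tuned fixed probabilities (Theorem \ref{thm:fix}). For $K\ge n\ge24$ and $\ell\ge C(\ln K+\ln^2(K/n))$, with $C$ an absolute constant, the worst-case iteration counts of adaptive and fixed probabilities satisfy
\[
\Tad=\Theta(K\ell),\qquad
\Omega\Big(K\ell\min\Big\{n,\frac{\ell}{\ln(\ell K/n)}\Big\}\Big)\le\Tfix\le O\big(K\ell\min\{n,\ell\}\big).
\]
So the value of adaptivity grows with the number of digits required, until it saturates at order $n$.

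\section{Dual Free SDCA with Fixed and Adaptive Probabilities}
Algorithm \ref{alg} keeps $w=\frac1{\lambda n}\sum_i\alpha_ix_i$ at all times. Its target is the minimizer $w^*$ of \eqref{P} together with $\alpha_i^*=-\phi_i'(x_i^Tw^*)$. This pair satisfies the same relation, and it is the only state in which all residuals $\kappa_i$ vanish.

\begin{algorithm}[h]
\caption{Dual free SDCA with constant step size $\theta>0$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\alpha^{(0)}\in\R^n$; set $w^{(0)}=\frac1{\lambda n}\sum_i\alpha_i^{(0)}x_i$
\FOR{$t=0,1,2,\dots$}
\STATE Let $\kappa_i^{(t)}=\alpha_i^{(t)}+\phi_i'(x_i^Tw^{(t)})$ for $i\in[n]$
\STATE Choose a distribution $p^{(t)}$ with $p_i^{(t)}>0$ whenever $\kappa_i^{(t)}\ne0$, and draw $i$ from it
\STATE $\alpha^{(t+1)}=\alpha^{(t)}-(\theta/p_i^{(t)})\kappa_i^{(t)}e_i$
\STATE $w^{(t+1)}=w^{(t)}-(\theta/p_i^{(t)})\kappa_i^{(t)}x_i/(\lambda n)$
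\ENDFOR
\end{algorithmic}
\end{algorithm}

The probabilities are \emph{fixed} if $p^{(t)}=p$ for all $t$, with all $p_i>0$. They are \emph{adaptive} if $p^{(t)}$ may depend on the history. The choice of \cite{ht}, in the notation of \cite{htt}, is
\begin{equation}\label{pstar}
p_i^*(\kappa)=\frac{u_i|\kappa_i|}{\sum_ju_j|\kappa_j|},\qquad u_i=\sqrt{v_i+n\lambda/\tilde L},
\end{equation}
where $\tilde L\ge\max_i\tilde L_i$. We also allow $\tilde L=\infty$, which gives $u_i=\norm{x_i}$. For examples of equal norm, $p^*$ does not depend on $\tilde L$.

\begin{definition}[Worst-case complexity]\label{def}
An \emph{$(n,K)$-instance} is a problem \eqref{P} that satisfies our assumptions, including \eqref{K}, together with a start $\alpha^{(0)}$ such that $\frac1{\lambda n}\sum_i\norm{x_i}\,|\alpha_i^{(0)}-\alpha_i^*|\le1$. For an instance, take the least $T$ for which some $\theta>0$ and some fixed $p$ give
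\[
\Prob\big(\norm{w^{(T)}-w^*}>\eps\big)\le\eps .
\]
$\Tfix$ is the supremum of this $T$ over all $(n,K)$-instances. $\Tad$ is defined in the same way with adaptive probabilities.
\end{definition}

The condition on $\alpha^{(0)}$ only sets the scale, since replacing $\phi_i(z)$ by $\phi_i(sz)/s^2$ does not change $K$. It implies $\norm{w^{(0)}-w^*}\le1$. Note that $\theta$ and $p$ are chosen after the instance, so they may depend on $w^*$, $\alpha^{(0)}$ and $\eps$.

\paragraph{Probabilities as step sizes.}
A selected coordinate moves with step $\eta_i=\theta/p_i$. An example whose loss is strongly curved near the iterate needs a small $\eta_i$, and hence a large $p_i$. Adaptive probabilities only have to serve the examples that are curved now. Fixed probabilities have to serve the examples that are curved at any scale between $1$ and $\eps$.

\section{Convergence analysis}
This section states our results. The proofs are in the Appendix.

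\begin{theorem}[Adaptive probabilities]\label{thm:ad}
Assume that the losses are smooth and convex and satisfy \eqref{K}. Run Algorithm \ref{alg} with the probabilities \eqref{pstar} and $\theta=1/(20(n+K))$. Then
\[
V^{(t)}=\Big(\frac1{\lambda n}\sum_{i=1}^nu_i|\alpha_i^{(t)}-\alpha_i^*|\Big)^2+(n+K)\norm{w^{(t)}-w^*}^2
\]
satisfies $\E[V^{(t)}]\le(1-\theta/2)^tV^{(0)}$.
\end{theorem}

The potentials of \cite{ss,cr,ht} use a squared $\ell_2$ norm of $\alpha-\alpha^*$. The squared $\ell_1$ norm matches the second moment of the adaptive step, and this is what removes the individual smoothness constants.

\begin{theorem}[Lower bound for fixed probabilities]\label{thm:low}
Let $K\ge n\ge24$ and $\beta\ge1$, and let $m$ be an integer with $1\le m\le(n-1)/3$. Put
\[
G=\Big\lfloor\frac n{3m+1}\Big\rfloor,\qquad N=\frac{(3m+1)K}{G},\qquad q=\min\big\{e^{-\beta},\ N^{-11\log_2N}/\beta\big\}.
\]
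There is an $(n,K)$-instance with unit-norm examples such that, for every fixed $p$, every constant $\theta>0$ and every $T\le mK\beta/22$,
\[
\Prob\Big(\norm{w^{(T)}-w^*}\ge\frac{e^{-\beta}}{n\,N^{11(m+1)}}\Big)\ge\frac{Gq}{Gq+4}.
\]
\end{theorem}

No construction under \eqref{K} can give a much larger separation.

\begin{theorem}[Tuned fixed probabilities]\label{thm:fix}
If $K\ge n\ge24$ and $\eps\le1/K$, then $\Tfix=O(K\ell\min\{n,\ell\})$.
\end{theorem}

\begin{corollary}\label{cor}
\emph{(a)} There is an absolute constant $C$ such that, if $K\ge n\ge24$ and $\ell\ge C(\ln K+\ln^2(K/n))$, then $\Tad=\Theta(K\ell)$ and
\[
\Omega\Big(\min\Big\{n,\frac\ell{\ln(\ell K/n)}\Big\}\Big)\le\frac{\Tfix}{\Tad}\le O(\min\{n,\ell\}).
\]
In particular, $\Tfix/\Tad=\Theta(n)$ once $\eps$ is small enough in terms of $n$ and $K$.

\emph{(b)} Let $K=n\to\infty$. There are instances on which the probabilities \eqref{pstar} reach $\norm{w-w^*}\le n^{-2}$ in $O(n\ln n)$ iterations with probability at least $1-n^{-2}$, while the following holds for an absolute constant $c_0>0$. Uniformly over all fixed $p$, all constant $\theta$ and all $T\le c_0\,n\ln^2n/\ln\ln n$, the probability that $\norm{w^{(T)}-w^*}\le n^{-2}$ tends to zero.
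\end{corollary}

Part (b) shows that the separation does not depend on demanding a very small failure probability.

In comparison with \cite{ht,htt}, Theorem \ref{thm:ad} keeps the probabilities and changes only the step size. Their condition number $\tilde L\sum_iv_i/(\lambda n)$ is at least $\bar K$, so the rate improves by a factor of up to order $n$. The instance of Theorem \ref{thm:low} has $\bar K=mK$. On the instances behind Corollary \ref{cor}, therefore, no tuning improves the importance sampling bound of \cite{cr} by more than a constant factor.

The adaptive rules of \cite{cqr,pcj,safe} are compared with fixed sampling through upper bounds or one-step progress. The same is true of the Gauss--Southwell rule in \cite{nutini}, and \cite{ascd} gives a quadratic on which its one-step advantage over uniform sampling stays bounded. The closest idea to Theorem \ref{thm:ad} is that of Vainsencher, Liu and Zhang \cite{vlz}, who adapt the sampling to the smoothness of each loss on a ball. Condition \eqref{K} differs in summing the curvatures before taking the supremum. Learned distributions for SVRG are analysed in \cite{zlk}, and step-size limits under fixed sampling for least squares in \cite{db}. We know of no earlier lower bound that separates adaptive dual free SDCA from all tuned fixed distributions.

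Our results have three limits. First, they count iterations, and computing \eqref{pstar} can cost a pass over the data, as \cite{ht} point out. Second, the lower bound does not cover varying step sizes or SDCA with line search, and its instance depends on $\eps$. Third, a gap of at most a factor $\ln(\ell K/n)$ remains in Corollary \ref{cor}(a).

\section{The hard instances}\label{sec:hard}
Take the parameters of Theorem \ref{thm:low} and set
\[
\nu=3m+1,\qquad c=K/G-1,\qquad \rho=1/N,\qquad t_j=\rho^{11j}e^{-\beta}/n\quad(j\ge0).
\]
Since $K\ge n\ge\nu G$, we have $c\ge3$ and $N=\nu(c+1)\ge16$. Hence $\nu\le N/4$ and $c+1\le N/4$. The error threshold in the theorem is $t_{m+1}$. For $0<a<b$ define
\[
\sigma_{a,b}(z)=\sign(z)\max\{0,\min\{|z|,b\}-a\}.
\]
This is the derivative of a Huber loss with an insensitive zone.

Let $\lambda=1/n$ and $d=2G$. There are $G$ identical \emph{blocks} of $\nu$ examples. Block $g$ contains:
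\begin{itemize}
\item for each level $j\in[m]$, one \emph{wall}, with $x_i=e_{2g-1}$ and $\phi_i'=c\,\sigma_{\rho^9t_j,\,t_j}$;
\item for each level $j\in[m]$, two \emph{triggers}, with $x_i=e_{2g-1}$ and $\phi_i'=\frac12\sigma_{\rho^9t_j,\,\rho^4t_j}$;
\item one \emph{idle} example, with $x_i=e_{2g}$ and $\phi_i=0$.
\end{itemize}
All of these start at $\alpha_i^{(0)}=1/n$. The other $n-\nu G$ examples have $x_i=e_1$, $\phi_i=0$ and $\alpha_i^{(0)}=0$, so they never move.

The losses are convex, $w^*=0$ and $\alpha^*=0$. The intervals $[\rho^9t_j,t_j]$ are disjoint, so each block contributes at most $c+1$ to the left side of \eqref{K}. This is therefore an $(n,K)$-instance. If the start $\alpha^{(0)}=0$ is preferred, the losses $\phi_i(z+x_i^Tw^{(0)})+\alpha_i^{(0)}z$ give the same dynamics up to translation.

The idle examples make small step sizes slow. With a large step size, a typical block has an undersampled wall that overshoots. It is folklore that a long gradient step on a Huber function can oscillate forever. The work lies in showing that such an oscillation survives all other updates, and that no tuning lets the iterates jump past it reliably. The triggers serve the second purpose.

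\section*{Appendix}
\subsection*{A. The upper bounds}
We drop the iteration index and mark updated quantities by $+$. Let $\delta_i=\phi_i'(x_i^Tw)-\phi_i'(x_i^Tw^*)$, so that $\kappa_i=(\alpha_i-\alpha_i^*)+\delta_i$. Put $W=\norm{w-w^*}^2$ and
\[
a_i=\frac{u_i|\alpha_i-\alpha_i^*|}{\lambda n},\qquad b_i=\frac{u_i|\delta_i|}{\lambda n},\qquad k_i=\frac{u_i|\kappa_i|}{\lambda n},\qquad S_i=\frac{\delta_i\,x_i^T(w-w^*)}{\lambda n}\ge0 .
\]
Let $a,b,k,S$ be their sums over $i$. Note that $|a_i-b_i|\le k_i\le a_i+b_i$.

The mean of $w^+-w$ is $-\theta\big(w-w^*+\frac1{\lambda n}\sum_i\delta_ix_i\big)$, and $u_i\ge\norm{x_i}$. Therefore, as in \cite{ss},
\begin{equation}\label{wstep}
\E[W^+]\le(1-2\theta)W-2\theta S+\theta^2\sum_{i:\,p_i>0}k_i^2/p_i .
\end{equation}
When $i$ is drawn, $\alpha_i^+-\alpha_i^*=(1-\eta_i)(\alpha_i-\alpha_i^*)-\eta_i\delta_i$. Hence
\begin{equation}\label{astep}
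|a_i^+-a_i|\le\eta_ik_i,\qquad\text{and}\qquad a_i^+\le(1-\eta_i)a_i+\eta_ib_i\ \text{ if }\eta_i\le1 .
\end{equation}
We need two consequences of \eqref{K}.

\begin{lemma}\label{lem:seg}
For every $w$, $b^2\le(n+K)S$.
\end{lemma}
\begin{proof}
Gaussian smoothing in $w$ preserves the form of the losses, their Lipschitz constants and \eqref{K}. We do not use optimality of $w^*$, so by passing to the limit we may assume that the losses are smooth. Let $z_i=x_i^T(w-w^*)$ and $\mu_i=\frac1{\lambda n}\int_0^1\phi_i''(x_i^Tw^*+sz_i)\,ds$. Then $b=\sum_iu_i\mu_i|z_i|$ and $S=\sum_i\mu_iz_i^2$. By \eqref{K} and $\phi_i''\le\tilde L$, we have $\sum_iu_i^2\mu_i\le K+n$. The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:scale}
For $r>0$ let
\[
H_i(r)=\frac{\norm{x_i}}{\lambda nr}\Big(\phi_i'(x_i^Tw^*+r\norm{x_i})-\phi_i'(x_i^Tw^*-r\norm{x_i})\Big).
\]
Then $\sum_iH_i(r)\le5K$.
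\end{lemma}
\begin{proof}
Average \eqref{K} over $w=w^*+rZ$, with $Z$ standard Gaussian in $\R^d$. The density of $x_i^TZ/\norm{x_i}$ is at least $(2\pi e)^{-1/2}>1/5$ on $[-1,1]$, and $\phi_i''\ge0$. So
\[
5K\ge\sum_i\frac{v_i}{\lambda n}\int_{-1}^1\phi_i''(x_i^Tw^*+rs\norm{x_i})\,ds=\sum_iH_i(r).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ad}]
We may assume $k>0$, since otherwise the iterate is optimal. Here $p_i=k_i/k$, so $\sum_ik_i^2/p_i=k^2$ and $|a^+-a|\le\theta k$.

Consider the contribution of coordinate $i$ to $\E[a^+-a]$. If $p_i\ge\theta$, it is at most $\theta(b_i-a_i)$ by \eqref{astep}. If $p_i<\theta$, then $k_i<\theta k$, and it is at most
\[
\theta k_i\le\theta(b_i-a_i)+2\theta k_i\le\theta(b_i-a_i)+2\theta^2k .
\]
Thus $\E[a^+-a]\le\theta(b-a)+2n\theta^2k$. Using $2a(b-a)\le b^2-a^2$, we get
\[
\E[(a^+)^2]\le a^2+\theta(b^2-a^2)+4n\theta^2ak+\theta^2k^2 .
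\]
Put $Q=n+K$ and add $Q$ times \eqref{wstep}. Both $ak$ and $k^2$ are at most $2(a^2+b^2)$, and $4n+1+Q\le5Q$. So the terms of order $\theta^2$ total at most $10Q\theta^2(a^2+b^2)=\frac\theta2(a^2+b^2)$. With Lemma \ref{lem:seg},
\[
\E[V^+]\le V-\tfrac\theta2a^2-2\theta QW+\tfrac{3\theta}2b^2-2\theta QS\le(1-\theta/2)V.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fix}]
Take $u_i=\norm{x_i}$. Let $J=\lceil4\log_2(1/\eps)\rceil$ and $r_j=2^j\eps^3$, so that $r_J\ge1/\eps$. Put $H_i=\max_{0\le j\le J}H_i(r_j)$ and $H=5(J+1)K$. By Lemma \ref{lem:scale}, $\sum_iH_i\le H$. So there is a distribution with $p_i\ge\frac1{2n}+\frac{H_i}{2H}$. Use it with $\theta=1/(12H)$, which is at most $\min_ip_i$.

Suppose that $\norm{w-w^*}\le r_J$, and let $\zeta_i=|x_i^T(w-w^*)|/\norm{x_i}$. Monotonicity of $\phi_i'$, applied with the smallest $r_j\ge\zeta_i$, gives $b_i\le H_i\max\{2\zeta_i,r_0\}$. Since $S_i=b_i\zeta_i$, it follows that $b_i^2\le2H_iS_i+H_i^2r_0^2$. Hence
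\[
B:=\sum_ib_i^2/p_i\le4HS+2H^2r_0^2 .
\]
Let $A=\sum_ia_i^2/p_i$ and $U=W+A/(3H)$. By \eqref{astep} and convexity of the square, $\E[A^+]\le(1-\theta)A+\theta B$. Also $\sum_ik_i^2/p_i\le2(A+B)$. Together with \eqref{wstep} this gives
\begin{equation}\label{Ustep}
\E[U^+]\le(1-\theta/2)U+\frac{\theta B}{2H}-2\theta S\le(1-\theta/2)U+\theta Hr_0^2 .
\end{equation}
We have $U^{(0)}\le1+2n/(3H)\le2$. Since $\eps\le1/K\le1/24$, we also have $Hr_0^2\le5(J+1)\eps^5\le\eps^3/5$.

Let $\tau$ be the first time at which $\norm{w-w^*}>r_J$, and let $T=\lceil(2/\theta)\ln(10/\eps^3)\rceil=O(K\ell^2)$. Applying \eqref{Ustep} at the times before $\tau$ gives
\[
\E[U^{(T)}\mathbf 1_{\tau\ge T}]\le2e^{-\theta T/2}+2Hr_0^2\le\tfrac35\eps^3,\qquad
\E[U^{(\min\{T,\tau\})}]\le2+T\theta Hr_0^2\le3 .
\]
By Markov's inequality, $\Prob(\norm{w^{(T)}-w^*}>\eps)\le\frac35\eps+3/r_J^2\le\eps$.

For the bound $O(nK\ell)$, take $p$ uniform. Each term of \eqref{K} is at most $K$, so $b_i\le K\zeta_i$ and $B\le nKS$ for all $w$. The same argument then applies with $H=nK$, $r_0=0$ and $\tau=\infty$.
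\end{proof}

\subsection*{B. The lower bound}
We use the notation of Section \ref{sec:hard} and first treat a single block.

\begin{lemma}\label{lem:block}
Update one block by independent draws from a positive distribution $\pi$ on its $\nu$ examples, with steps $\eta_i=\theta'/\pi_i$, where $\theta'\ge4/(mc)$. Fix an integer $0\le s\le N\beta/2$. With probability at least $N^{-11\log_2N}/\beta$, one of the two primal coordinates of the block has absolute value at least $t_{m+1}$ after $s$ updates.
\end{lemma}

\begin{proof}
The case $s=0$ is clear, so let $s\ge1$. Call the walls and triggers \emph{active}. In this proof $w$ is the sum of the active $\alpha_i$, which is the first primal coordinate of the block. The second primal coordinate is the $\alpha_i$ of the idle example. Let $\norm{\cdot}$ be the maximum norm over active indices, and write $\psi_i=\phi_i'$. An update is
\[
\alpha_i^+=(1-\eta_i)\alpha_i-\eta_i\psi_i(w).
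\]
Since $\theta'\ge2\rho$, all $\eta_i\ge\rho$, and $\pi_i\ge\rho$ whenever $\eta_i\le2$. Updating an active $i$ moves $w$ by at least $\rho|\kappa_i|$, while updating the idle example leaves $w$ unchanged. So, for every active $i$,
\begin{equation}\label{last}
\text{updating $i$, or else updating the idle example, gives }|w^+|\ge\rho|\kappa_i|/2 .
\end{equation}

\medskip\noindent\textbf{Case 1: some $\eta_i>2-\rho$.}
Every $|\psi_i|$ is bounded by $ct_1\le\rho^{10}t_0$. While $|\alpha_i|\ge t_0$, an update of such an $i$ multiplies $|\alpha_i|$ by at least $\eta_i(1-\rho^{10})-1\ge e^{-2\rho}$. Since $e^{-2\rho s}/n\ge t_0$, we have $|\alpha_i|\ge t_0$ throughout the first $s$ updates. If the idle example has step larger than $2-\rho$, we are done. So assume that it has probability at least $\rho$ and that $i$ is active.

Call an example \emph{rare} if its probability is below $1/(2\nu s)$. With probability at least $1/2$, no rare example is drawn in the first $s-1$ updates. Consider the state after these updates, on this event.

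If $|w|\ge t_0/2$, drawing the idle example suffices. Otherwise, since $|\alpha_i|\ge t_0$, some active $i'$ has $\alpha_{i'}\le-t_0/(2\nu)\le-2\rho t_0$. This coordinate started positive, so it has been drawn and is not rare. Also $|\kappa_{i'}|\ge\rho t_0$. By \eqref{last}, a suitable last draw gives $|w|\ge\rho^2t_0/2\ge t_{m+1}$. The total probability is at least $\frac12\min\{\rho,1/(2\nu s)\}\ge\rho^2/\beta$.

\medskip\noindent\textbf{Case 2: all $\eta_i\le2-\rho$.}
Now all $\pi_i\ge\rho$. Some wall has probability at most $1/m$. Use $j$ for both this wall and its level, and put $\eta=\eta_j$ and $M=\eta c$. Then $4\le M\le2c$. Change units so that $t_j=1$, and let $\sat(z)=\max\{-1,\min\{z,1\}\}$. By construction,
\begin{equation}\label{forces}
|\psi_j(z)-c\sat(z)|\le c\rho^9\ \text{ for all }z,\qquad |\psi_i(z)|\le\rho^4\ \text{ for }i\ne j\text{ and }|z|\le N^2 .
\end{equation}
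Indeed, the coarser levels vanish on $[-N^2,N^2]$, and the finer ones are bounded by $c\rho^{11}$.

Summing over active indices gives $\sum_i\kappa_i=w+\sum_i\psi_i(w)$, and all terms on the right have the sign of $w$. Hence $|\psi_i(w)|\le(\nu-1)\norm\kappa$ and $\norm\alpha\le\nu\norm\kappa$. Each $\psi_i$ is also $c$-Lipschitz with $\psi_i(0)=0$. Therefore
\begin{equation}\label{equiv}
4\rho\norm\alpha\le\norm\kappa\le N\norm\alpha .
\end{equation}

\emph{Step 1: a trap.}
Let $h(x)=M\min\{x,1\}-(1-\eta)x$, and put
\[
X=M-1+\eta+2\rho\ \text{ if }\eta\le1,\qquad X=\frac{M+2\rho}{2-\eta}\ \text{ if }\eta>1 .
\]
Then $3\le X\le N^2/2$. The function $h$ is concave, with $h(0)=0$ and $h(1/2)\ge3/2$. If $\eta\le1$, its maximum is $h(1)=X-2\rho$, and
\[
h(X)=\eta M+(1-\eta)^2-2\rho(1-\eta)\ge1-2\rho .
\]
If $\eta>1$, it is increasing and $h(X)=X-2\rho$. In both cases
\begin{equation}\label{hb}
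0\le h\le X-2\rho\ \text{ on }[0,X],\qquad h\ge1-2\rho\ \text{ on }[1/2,X].
\end{equation}

Let $\mathcal R$ be the set of states with $|\alpha_j|\le X$ and $|\alpha_i|\le\rho^2$ for all active $i\ne j$. In $\mathcal R$ we have $|w|\le N^2$. By \eqref{forces}, an update of an active $i\ne j$ gives
\[
|\alpha_i^+|\le(1-\rho)\rho^2+2\rho^4\le\rho^2 .
\]
An update of $j$ gives $\alpha_j^+=-\sign(\alpha_j)h(|\alpha_j|)+\xi$, where
\[
|\xi|\le M(|w-\alpha_j|+\rho^9)\le2c\nu\rho^2\le2\rho .
\]
By \eqref{hb} and $1-4\rho\ge1/2$, both $\mathcal R$ and the trap $\mathcal T=\mathcal R\cap\{|\alpha_j|\ge1/2\}$ are invariant under every update.

\emph{Step 2: entering the trap.}
Call a state \emph{intermediate} if $\rho^6\le\norm\alpha\le\rho^2$. We show that from such a state, some sequence of at most $2+9\log_2N$ updates leads into $\mathcal T$, with $\norm\alpha\ge\rho^9$ along the way.

On $\mathcal R\setminus\mathcal T$ we have $|w|\le1$, so
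\begin{equation}\label{lin}
|\kappa_j-(\alpha_j+cw)|\le c\rho^9\le\rho^8/2,\qquad|\kappa_j|\le N .
\end{equation}
Suppose first that $|\kappa_j|<\rho^8$. By \eqref{equiv}, some active $i\ne j$ has $|\kappa_i|\ge4\rho^7$. Updating it moves $w$ by at least $4\rho^8$. By \eqref{lin} this moves $\kappa_j$ by at least $2\rho^8$. So after at most one update, $|\kappa_j|\ge\rho^8$.

Now update $j$ repeatedly. As long as the new state is outside $\mathcal T$, \eqref{lin} gives
\[
|\kappa_j^+|\ge(M+\eta-1)|\kappa_j|-\rho^8\ge2|\kappa_j| .
\]
This can happen at most $9\log_2N$ times, after which the next update enters $\mathcal T$. Until then $|\kappa_j|\ge\rho^8$, so $\norm\alpha\ge\rho^9$ by \eqref{equiv}.

\emph{Step 3: reaching an intermediate state.}
Call a state \emph{critical} if $\norm\alpha>\rho^2$ and updating some $i$ would give $\norm{\alpha^+}\le\rho^2$. We show that at most two updates lead from a critical state to an intermediate one.

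If $\norm{\alpha^+}\ge\rho^6$, update $i$. Otherwise $|\alpha_i|>\rho^2$, while $\alpha_i^+$ and all other active coordinates are below $\rho^6$ in absolute value. Thus $|w|\ge\rho^2-\nu\rho^6\ge\rho^4$, and both triggers of level $j$ are saturated. First update one of them, $i'\ne i$. Its new value satisfies
\[
\rho^6\le\tfrac\rho2(\rho^4-\rho^9)-\rho^6\le|\alpha_{i'}^+|\le2\rho^4,
\]
and $w$ moves by at most $2\rho^4$. Then update $i$. Since $\eta_i\psi_i$ is $2c$-Lipschitz, the result has absolute value at most $\rho^6+4c\rho^4\le\rho^2$. The state is now intermediate, and between the two updates $\norm\alpha>\rho^2$.

\emph{Step 4: the probability.}
The start has $\norm\alpha>\rho^2$. This remains true up to and including the first critical state, or forever if there is none. From that state, Steps 2 and 3 prescribe at most $4+9\log_2N$ draws that lead into $\mathcal T$. Each has probability at least $\rho$. By the strong Markov property,
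\[
\Prob\big(\norm\alpha\ge\rho^9\text{ at all times}\big)\ge\rho^{4+9\log_2N}.
\]
In particular, $\norm\alpha\ge\rho^9$ holds after $s-1$ updates with at least this probability. By \eqref{equiv} and \eqref{last}, one more suitable draw then gives $|w|\ge\rho^{11}$. In the original units this is $t_{j+1}\ge t_{m+1}$. Finally, $\rho^{5+9\log_2N}\ge N^{-11\log_2N}$ because $N\ge16$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
\emph{Small steps: $\theta\le11/(mK)$.} Then $\theta\le1/2$, so $(1-\theta)^T\ge e^{-2\theta T}\ge e^{-\beta}$. Index the idle examples by their blocks $g$. Put $f_g=\min\{1,|1-\eta_g|\}$ and $\theta_g=p_g(1-f_g)\le\theta$. Let $y_g\in[0,1]$ be $f_g$ raised to the number of times this example is drawn in $T$ iterations. Then $|w_{2g}^{(T)}|\ge y_g/n$, and
\[
\E[y_g]=(1-\theta_g)^T\ge e^{-\beta},\qquad \E[y_gy_{g'}]=(1-\theta_g-\theta_{g'})^T\le\E[y_g]\,\E[y_{g'}]\quad(g\ne g').
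\]
So $Y=\sum_gy_g$ has variance at most $\E[Y]$. By Cantelli's inequality, $Y\ge\E[Y]/2$ with probability at least $\E[Y]/(\E[Y]+4)\ge Gq/(Gq+4)$. On this event some $y_g\ge e^{-\beta}/2$, so $\norm{w^{(T)}}\ge t_0/2\ge t_{m+1}$.

\emph{Large steps: $\theta>11/(mK)$.} Let $P_g$ be the total probability of block $g$. Condition on which block, if any, each of the $T$ draws falls into, and let $s_g$ be the number of draws in block $g$. The blocks now evolve independently, with $\pi_i=p_i/P_g$ and $\theta'=\theta/P_g$.

Fewer than $G/2$ blocks have $P_g>2/G$, and fewer than $G/4$ have $s_g>4T/G$. Each of the remaining $G'>G/4$ blocks satisfies
\[
\theta'\ge\frac{11}{2m(c+1)}\ge\frac4{mc},\qquad s_g\le\frac{4mK\beta}{22\,G}\le\frac{N\beta}2 .
\]
By Lemma \ref{lem:block}, $\norm{w^{(T)}}\ge t_{m+1}$ with conditional probability at least
\[
1-(1-q)^{G'}\ge\frac{G'q}{1+G'q}\ge\frac{Gq}{Gq+4}.\qedhere
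\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) Theorem \ref{thm:ad} with $\tilde L=\infty$ gives $\E\norm{w^{(T)}-w^*}^2\le2e^{-T/(40(n+K))}$. By Markov's inequality, $\Tad=O((n+K)\ell)$.

For the matching lower bound, let $\lambda=1/n$ and take two orthonormal examples with $\phi_1(z)=Kz^2/2$, $\phi_2=0$ and $\alpha_1^{(0)}=\alpha_2^{(0)}=1/2$. All other examples have zero loss and start at zero. If $\theta(1+K)\ge2$, then $|\alpha_1|$ never decreases, because $p_1^{(t)}\le1$. Otherwise, let $y\in[0,1]$ be the product of $\min\{1,|1-\theta/p_2^{(t)}|\}$ over the times $t<T$ at which example 2 is drawn. Then $\norm{w^{(T)}}\ge y/2$ and $\E[y]\ge(1-\theta)^T\ge e^{-4T/K}$. Success requires $\E[y]\le3\eps$, so $\Tad=\Omega(K\ell)$.

The upper bound on $\Tfix$ is Theorem \ref{thm:fix}. For the lower bound, put $\Lambda=\ln(\ell K/n)$ and apply Theorem \ref{thm:low} with
\[
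\beta=\ell/4,\qquad m=\lfloor\min\{n/4,\ \ell/(200\Lambda)\}\rfloor .
\]
Since $\Lambda^2\le2\ln^2\ell+2\ln^2(K/n)$, a large $C$ ensures that $m\ge1$, $n\le e^{\ell/4}$ and $64\Lambda^2+\ln\ell\le\ell/4$. From $G\ge n/(2\nu)$ we get $N\le32m^2K/n$, so $\ln N\le2\Lambda$. Hence $N^{11(m+1)}\le e^{44m\Lambda}\le e^{\ell/4}$ and $q=e^{-\ell/4}$. For every $T\le mK\ell/88$, the error is therefore at least $e^{-3\ell/4}>\eps$ with probability at least $q/5>\eps$.

(b) Take $K=n$, $\beta=(\ln n)/4$ and $m=\lfloor\ln n/(200\ln\ln n)\rfloor$. For large $n$, the same estimates give $N^{11(m+1)}\le n^{1/4}$ and $q=n^{-1/4}$. So the error threshold is at least $n^{-3/2}$, and $Gq\to\infty$. The statement about adaptive probabilities follows from Theorem \ref{thm:ad} as in (a).
\end{proof}

\end{document}
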